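# ASYMPTOTIC NORMALITY OF THE MAXIMUM LIKELIHOOD ESTIMATE IN HIDDEN RANDOM FIELDS, WITHOUT EXCEPTIONAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard errors computed with the SAEM algorithm rest on a central limit theorem for the maximum likelihood estimate. For dependent data, the usual proofs require decay of correlations under the conditional distribution of the missing data, a property that can fail in dimension two or more. We remove this requirement. When a rapidly mixing field is observed through an injective noise, its additive functionals satisfy a central limit theorem conditionally on the observations, in every dimension and at every noise level. Asymptotic normality and efficiency of the estimate follow, together with consistency of the observed information, at every regular identifiable parameter value. Injectivity cannot be omitted. The results are applied to blind deconvolution and to image segmentation.

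**Mathematics Subject Classification.** 62F12, 62M40, 60F05.

*Keywords and phrases.* Incomplete data, hidden random field, local asymptotic normality, conditional central limit theorem, convolution model, SAEM algorithm.

## 1. Introduction

In deconvolution or segmentation, the $n$ observations $y$ are a noisy function of an unobserved random field $z$. The complete likelihood $f(y,z;\theta)$ is usually simple, whereas the observed likelihood $g(y;\theta)$ is an integral over about $n$ variables. Kuhn and Lavielle [14] proved that the SAEM algorithm of [6] converges to the stationary points of $g$ when the missing data are updated by an MCMC procedure. The same simulations approximate the Hessian of $l=\log g$ through the formula of Louis [16]. Confidence regions are then based on

$$\sqrt n\,(\widehat\theta-\theta^\star)\Rightarrow\mathcal N(0,I^{-1}),\qquad -n^{-1}\partial_\theta^2l(\widehat\theta)\to I. \tag{1}$$

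In [14], these limits are taken to follow from the smoothness of $g$. They are not proved for the dependent-data models considered there.

For hidden Markov chains, (1) is a theorem of Bickel, Ritov and Rydén [2], extended in [7, 8]. The proofs use the exponential forgetting of the conditional distribution of $z$ given $y$. For fields on $\mathbb Z^d$, Comets and Gidas [5] proved consistency regardless of phase transitions, and Younes [20] studied the limit of the Hessian for weak interactions. The forgetting argument has no general counterpart when $d\ge2$. Indeed, Rebeschini and van Handel [18] showed that conditioning an independent field on local noisy observations can create long-range order. They conjectured that an observability condition prevents this. We neither use nor prove that conjecture.

Our purpose is to establish (1) without any hypothesis on conditional correlations. We assume that the *unconditional* field is mixing and that the noise distinguishes different distributions of the signal. We prove that additive functionals of the signal are then asymptotically Gaussian under the conditional distribution, with a deterministic variance. This statement concerns a single probability distribution, so it also holds at any phase transition of the conditional field. It implies that local asymptotic normality passes from the complete data to the observed data. Le Cam and Yang [15] studied this preservation problem, notably for independent observations.

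The main idea is to add a little more noise to the observations. The score of this perturbation turns out to be nearly a sum of local functions. Since the perturbation is a Markov semigroup, that score determines the whole likelihood ratio. Computing the ratio once for the complete data and once for the observed data gives a conditional Laplace transform. Injectivity ensures that enough functionals are reached in this way.

We apply the result to the convolution model of [14], in any dimension, and to hidden Gibbs fields. We also give a smooth identifiable model whose normalized observed information remains random, so smoothness alone is not enough.

## 2. The incomplete-data model

### 2.1. The hidden field and the noise

Let $(z_t,y_t)_{t\in\mathbb Z^d}$ be a stationary field with values in a standard Borel space. The shift $\tau_t$ acts on functions, with $\tau_tz_0=z_t$. A function is *local* if it depends on finitely many sites. The signal is $x_t=\tau_tx_0$, where $x_0$ is a local function of $z$. We observe $y$ on $\Lambda=\{1,\dots,L\}^d$, and set $n=L^d$ and $\mathcal Y_L=\sigma(y_t,\ t\in\Lambda)$. Distances on $\mathbb Z^d$ are taken in the supremum norm.

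We use the following assumptions.

- **(H1)** There are constants $a_0$ and $(C_m)_{m\ge1}$ such that, if the events $E_1,E_2$ depend on finite sets of sites $A,B$ at distance $r\ge1$, then for every $m$,
$$|P(E_1\cap E_2)-P(E_1)P(E_2)|\le C_m(|A|+|B|)^{a_0}r^{-m}.$$

- **(H2)** Given $z$, the $y_t$ are independent, with positive densities $k(x_t,\cdot)$ with respect to a measure $dv$. The observation space is an increasing union of sets $Y_j$ of finite measure such that, for all $j$ and $q\ge1$,
$$\sup_x\ \sup_{v,v'\in Y_j}k(x,v)^q\,k(x,v')^{1-q}<\infty.$$

- **(H3)** The noise is injective. That is, let $A$ be finite and put $k_A(x_A,v)=\prod_{t\in A}k(x_t,v_t)$. If $H(x_A)k_A(x_A,v)$ is integrable with mean zero for almost every $v$, then $H(x_A)=0$ a.s.

Under **(H2)**, it is enough to check **(H1)** for $z$. Assumptions **(H2)** and **(H3)** hold for nondegenerate additive Gaussian noise, the latter by uniqueness of Laplace transforms. They also hold when the signal has a finite alphabet and the densities $k(x,\cdot)$ are positive and linearly independent.

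### 2.2. The space of fluctuations

Let $\mathcal L$ be the space of local functions having moments of all orders. For $F,G\in\mathcal L$, define

$$S_L(F)=\frac1{\sqrt n}\sum_{t\in\Lambda}(\tau_tF-EF),\qquad \Delta_L(F)=E[S_L(F)\mid\mathcal Y_L],$$

$$\langle F,G\rangle=\sum_{t\in\mathbb Z^d}\operatorname{Cov}(F,\tau_tG),\qquad \|F\|^2=\langle F,F\rangle .$$

We write $\|\cdot\|_q$ for $L^q$ norms. The following standard facts are proved in the appendix.

**Lemma 1.** *Assume* **(H1)** *and let $F,G\in\mathcal L$.*

*(a) For finite $B$, $\|\sum_{t\in B}(\tau_tF-EF)\|_q\le C|B|^{1/2}$. The constant depends only on $q$, on the support and moments of $F$, and on the constants in* **(H1)**.

*(b) The series $\langle F,G\rangle$ converges absolutely, and $E[S_L(F)S_L(G)]\to\langle F,G\rangle$. If $F$ depends only on the sites of $A$, then $\|F\|\le C_A\|F\|_4$.*

*(c) $S_L(F)\Rightarrow\mathcal N(0,\|F\|^2)$.*

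By (a), adding or deleting $o(n)$ terms changes $S_L(F)$ by $o(1)$ in every $L^q$. We write $S_L^\circ(F)$ for the sum restricted to the translates of $F$ supported in $\Lambda$.

Let $\mathcal H$ be the completion of $\mathcal L$ modulo elements of norm zero. This construction is familiar for particle systems [19]. Let $\mathcal O\subset\mathcal X\subset\mathcal H$ be the closed subspaces generated by the elements of $\mathcal L$ that are local functions of $y$ and of $(x,y)$, respectively. By (b), bounded functions suffice to generate each of these spaces. We denote by $\Pi$ the orthogonal projection onto $\mathcal O$.

### 2.3. The likelihood and the observed information

Now let $(P_\theta)$ be a family of stationary distributions indexed by an open set $\Theta\subset\mathbb R^p$. The true value $\theta^\star$ is interior to a compact set $K\subset\Theta$. The notation $P$, $E$ and the spaces above refer to $\theta^\star$.

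Let $\Lambda^+$ be $\Lambda$ enlarged by a fixed margin. Let $f_L(\theta)$ be the density of $(y_\Lambda,z_{\Lambda^+})$, let $g_L(\theta)$ be that of $y_\Lambda$, and put $l_L=\log g_L$. The estimate $\widehat\theta_L$ is any measurable maximizer of $l_L$ over $K$. Set $\theta_u=\theta^\star+u/\sqrt n$.

- **(M1)** Assumption **(H1)** holds uniformly on compact subsets of $\Theta$.

- **(M2)** The densities $f_L,g_L$ are positive and of class $C^3$ in $\theta$. The integrals defining $g_L$, and $E_\theta h$ for bounded local $h$, can be differentiated under the integral sign. For $j\le3$ and every $q$,
$$E_\theta\big|n^{-j/2}\,\partial_\theta^jf_L/f_L\big|^q$$
is bounded uniformly in $L$ and on compact subsets of $\Theta$.

- **(M3)** There is $\xi\in\mathcal L^p$ such that, with $J_{ij}=\langle\xi_i,\xi_j\rangle$, for each $u$,
$$\log\frac{f_L(\theta_u)}{f_L(\theta^\star)}=u\cdot S_L(\xi)-\tfrac12u^tJu+o_P(1).$$

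- **(M4)** No other $\theta\in K$ gives the field $y$ the same distribution as $\theta^\star$. For each $v\ne0$, some bounded local function $h$ of $y$ satisfies $v\cdot\partial_\theta E_\theta h\ne0$ at $\theta^\star$.

Thus the only asymptotic assumptions concern the complete data.

## 3. Convergence results

The first result describes the conditional distribution of the missing data.

**Theorem 1.** *Assume* **(H1)**–**(H3)**. *Let $F=(F_1,\dots,F_r)\in\mathcal L^r$ have its components in $\mathcal X$. Then the conditional distribution of $S_L(F)-\Delta_L(F)$ given $\mathcal Y_L$ converges weakly, in probability, to $\mathcal N(0,\Gamma)$, where*
$$\Gamma_{ij}=\langle F_i-\Pi F_i,\ F_j-\Pi F_j\rangle .$$

To apply it to the likelihood, we make one more assumption.

- **(O)** Assumptions **(H2)** and **(H3)** hold at $\theta^\star$, and the components of $\xi$ belong to $\mathcal X$.

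The last condition is automatic when $x=z$.

**Theorem 2.** *Assume* **(M1)**–**(M4)** *and* **(O)**. *The matrix $I_{ij}=\langle\Pi\xi_i,\Pi\xi_j\rangle$ is positive definite and is the limit of the Fisher information of $y_\Lambda$ divided by $n$. Moreover, $\Delta_L=\Delta_L(\xi)\Rightarrow\mathcal N(0,I)$, and the following statements hold.*

*(i) On every closed ball, the function*
$$u\mapsto l_L(\theta_u)-l_L(\theta^\star)-u\cdot\Delta_L+\tfrac12u^tIu$$
*tends to zero in probability in the $C^2$ norm.*

*(ii) $\sqrt n(\widehat\theta_L-\theta^\star)=I^{-1}\Delta_L+o_P(1)$. This vector converges to $\mathcal N(0,I^{-1})$ in distribution and with all moments.*

*(iii) $-n^{-1}\partial_\theta^2l_L(\widehat\theta_L)\to I$ in probability, and $2(l_L(\widehat\theta_L)-l_L(\theta^\star))\Rightarrow\chi_p^2$.*

**Remarks:**

- By (i) and (ii), the estimate is efficient in the sense of Hájek and Le Cam.
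- No null set of parameters is excluded. This matters for testing, since a hypothesis such as the symmetry of a filter is itself a null set.
- The confidence regions of [14] have the correct asymptotic level once the algorithm has reached $\widehat\theta_L$ and its Hessian. We give no rate in $n$, and make no claim about the number of iterations or the avoidance of local maxima.

We need two lemmas. The first is a form of superadditivity of Fisher information (see [4] for the classical inequality). Its proof is in the appendix.

**Lemma 2.** *Assume* **(H1)**. *If $F,h\in\mathcal L$ and $h$ is a function of $y$, then*
$$\|\Delta_L(F)-S_L(h)\|_2\to\|\Pi F-h\|.$$
*In particular, $\Delta_L(F)\Rightarrow\mathcal N(0,\|\Pi F\|^2)$.*

For $M>0$, put $\chi_M(w)=\min(1,(M-|w|)_+)$ and $e_M(w)=\chi_M(w)e^w$. The function $e_M$ is bounded and Lipschitz, and increases to the exponential as $M\to\infty$.

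**Lemma 3.** *Let $(Q_u)_{0\le u\le1}$ be probability measures, continuously differentiable in total variation. Let $U$ be a bounded function and $\gamma\in\mathbb R$. Suppose that, for all $u$ and all bounded $G$,*
$$\Big|\frac d{du}Q_u[G]-Q_u[(U-u\gamma)G]\Big|\le\delta\|G\|_\infty. \tag{2}$$
*Then*
$$\big|Q_1[\chi_M(U)G]-e^{-\gamma/2}Q_0[e_M(U)G]\big|\le\delta e^{M+|\gamma|}\|G\|_\infty .$$

*Proof.* Put $G_u=G\chi_M(U)\exp\{(1-u)U-(1-u^2)\gamma/2\}$. Then $\partial_uG_u=-(U-u\gamma)G_u$, so the derivative of $Q_u[G_u]$ is bounded by $\delta\|G_u\|_\infty$. Integrate over $[0,1]$. □

### Proof of Theorem 1

*Step 1: a perturbation of the observations.* Fix a finite set $A$. Let $\rho(v,v')\ge0$ be bounded, measurable and zero outside $Y_j^A\times Y_j^A$ for some $j$. Consider the following jump process on configurations $\omega=(z,y)$. For each $t$ with $t+A\subset\Lambda$, the block $y_{t+A}$ jumps to $v'$ at rate $\rho(y_{t+A},v')\,dv'$. The field $z$ does not move.

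Write $\mathcal G_t$ for the generator of the jumps of the block $t+A$, and $\mathcal G=\sum_{t+A\subset\Lambda}\mathcal G_t$. The total rate is at most $Cn$. Define

$$\zeta_\rho=\frac{\int k_A(x_A,v)\rho(v,y_A)\,dv}{k_A(x_A,y_A)}-\int\rho(y_A,v')\,dv' . \tag{3}$$

By **(H2)** and Jensen's inequality, $\zeta_\rho\in\mathcal L$. Integrating over $y_{t+A}$, conditionally on all other variables, gives

$$E[\mathcal G_tG]=E[G\,\tau_t\zeta_\rho] \tag{4}$$

for every bounded $G$. In particular $E\zeta_\rho=0$. We abbreviate $\zeta=\zeta_\rho$.

Start the process from $\omega_0\sim P$. For $u\in[0,1]$, let $\omega_u$ be its state at time $u/\sqrt n$, let $Q_u$ be the distribution of $\omega_u$, and let $K_u$ be the transition operator. The backward equation and (4) give

$$\frac d{du}Q_u[G]=\frac1{\sqrt n}E[\mathcal GK_uG]=E[S_L(\zeta)K_uG]+o(1)\|G\|_\infty . \tag{5}$$

Here and below, $o(1)$ is uniform in $u$ and $G$. Since the rates involve only the observations, $K_uG$ is $\mathcal Y_L$-measurable whenever $G$ is.

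*Step 2: two approximations of $Q_1$.* We treat two cases together.

- *Complete case:* $G$ is arbitrary, $V_L=S_L(\zeta)$ and $\eta=\zeta$.
- *Observed case:* $G$ is $\mathcal Y_L$-measurable, $V_L=\Delta_L(\zeta)$ and $\eta=\Pi\zeta$.

In both cases, $S_L(\zeta)$ can be replaced by $V_L$ in (5). Given $\epsilon>0$, choose a bounded local $h$ with $\|\eta-h\|\le\epsilon$, depending only on $y$ in the observed case. Put
$$U=S_L^\circ(h),\qquad\gamma=\langle\zeta,h\rangle=\langle\eta,h\rangle.$$
By Lemma 1 or Lemma 2, $\|V_L-U\|_2\le\epsilon+o(1)$. Therefore

$$\Big|\frac d{du}Q_u[G]-E[U(\omega_0)G(\omega_u)]\Big|\le(\epsilon+o(1))\|G\|_\infty . \tag{6}$$

We claim that

$$\sup_{u\le1}E\,|U(\omega_u)-U(\omega_0)-u\gamma|\to0. \tag{7}$$

By Dynkin's formula,
$$U(\omega_u)-U(\omega_0)=\int_0^un^{-1/2}\mathcal GU(\omega_v)\,dv+N_u,$$
where $N$ is a martingale. The expected number of jumps is at most $C\sqrt n$, and each jump changes $U$ by at most $C/\sqrt n$. Hence $EN_u^2\le C/\sqrt n$.

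The function $\tilde h=\sum_{s\in\mathbb Z^d}\mathcal G_sh$ is bounded and local, and its mean is $\gamma$ by (4). Uniformly in the configuration,
$$n^{-1/2}\mathcal GU=\frac1n\sum_{t\in\Lambda}\tau_t\tilde h+O(1/L).$$
At time zero this average tends to $\gamma$ in $L^2$. Each jump changes it by at most $C/n$. This proves (7).

Together, (6) and (7) give (2) with $\delta=\epsilon+o(1)$, on the relevant $\sigma$-field. Apply Lemma 3 both to $G$ and to the constant $1$; the latter application bounds $Q_1[1-\chi_M(U)]$. For $|G|\le1$ we obtain

$$\big|Q_1[G]-e^{-\gamma/2}E[e_M(U)G]\big|\le1-e^{-\gamma/2}E\,e_M(U)+2\delta e^{M+|\gamma|}.$$

Keep $M$ fixed, let $L\to\infty$, and then let $\epsilon\to0$. Since $e_M$ is Lipschitz and $\gamma\to\|\eta\|^2$,

$$\limsup_L\sup_{|G|\le1}\Big|Q_1[G]-e^{-\|\eta\|^2/2}E[e_M(V_L)G]\Big|\le1-e^{-\|\eta\|^2/2}\int e_M\,d\mathcal N(0,\|\eta\|^2).$$

The right side tends to zero as $M\to\infty$. A $\mathcal Y_L$-measurable $G$ is allowed in both cases. Comparing them eliminates $Q_1$ and yields

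$$\lim_{M\to\infty}\limsup_L E\Big|e^{-\|\zeta\|^2/2}E[e_M(S_L(\zeta))\mid\mathcal Y_L]-e^{-\|\Pi\zeta\|^2/2}e_M(\Delta_L(\zeta))\Big|=0. \tag{8}$$

*Step 3: identification of the conditional distribution.* Take $F=(\zeta_{\rho_1},\dots,\zeta_{\rho_r})$, with a common set $A$. Let $\nu_L$ be the conditional distribution of $S_L(F)$. The second moments are bounded, so the pairs $(\nu_L,\Delta_L(F))$ are tight, probability measures being given the weak topology. Let $(\nu,\Delta)$ be a limit in distribution along a subsequence.

For $a\in[0,\infty)^r$, the function $a\cdot F$ has the form (3), with rate $\sum a_i\rho_i$. The expression under the expectation in (8) is a bounded continuous function of $(\nu_L,\Delta_L(F))$. We pass to the limit in $L$, and then use monotone convergence and Fatou's lemma in $M$. This gives

$$\int e^{a\cdot w}\nu(dw)=\exp\big(a\cdot\Delta+\tfrac12a^t\Gamma a\big)\quad\text{a.s.}$$

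Almost surely this holds for all nonnegative rational $a$, and hence on the open positive orthant by convexity. A Laplace transform that is finite on an open set determines the measure. Thus $\nu=\mathcal N(\Delta,\Gamma)$. The subsequence was arbitrary, so the theorem holds for this $F$.

*Step 4: density.* Put $R_L=S_L-\Delta_L$. Step 3 shows that

$$E[e^{iR_L(F)}\mid\mathcal Y_L]\to e^{-\|F-\Pi F\|^2/2}\quad\text{in }L^1 \tag{9}$$

for every real linear combination $F$ of the functions $\zeta_\rho$ associated with $A$. We may add to $F$ a bounded function of $y_A$: this changes $R_L(F)$ by $o(1)$ in $L^2$ and leaves $F-\Pi F$ unchanged. Let $\mathcal V_A$ be the resulting vector space.

We show that $\mathcal V_A$ is dense in the $L^4$ space of $(x_A,y_A)$. Suppose that $H(x_A,y_A)\in L^{4/3}$ annihilates it. Taking $\rho=\mathbf 1_{B\times B'}$ in (3), with $B,B'\subset Y_j^A$, gives

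$$\int_B\int_{B'}E[H(x_A,v')k_A(x_A,v)]\,dv'\,dv=0.$$

The triple integral converges absolutely by Hölder's inequality. The integrand therefore vanishes for almost every $(v,v')$. By **(H3)**, for almost every $v'$ we have $H(x_A,v')=0$ a.s. Thus $H=0$, which proves density.

By Lemma 1(b), the union of the spaces $\mathcal V_A$ is dense in $\mathcal X$. Since $\limsup_L\|R_L(F-F')\|_2\le\|F-F'\|$, relation (9) extends to every $F\in\mathcal L$ belonging to $\mathcal X$. For a vector $F$, apply (9) to $a\cdot F$ for all rational $a$. Tightness then gives the stated convergence. □

### Proof of Theorem 2

*Local expansion.* Lemma 2 gives $\Delta_L\Rightarrow\mathcal N(0,I)$. Put

$$Z_L(u)=\frac{g_L(\theta_u)}{g_L(\theta^\star)}=E\Big[\frac{f_L(\theta_u)}{f_L(\theta^\star)}\,\Big|\,\mathcal Y_L\Big].$$

The complete likelihood ratio has mean one and, by **(M3)**, converges in distribution to a variable of mean one. It is therefore uniformly integrable. Its $L^1$ distance to $e^{-u^tJu/2}e_M(u\cdot S_L(\xi))$ tends to zero when $L\to\infty$ and then $M\to\infty$.

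By Theorem 1,
$$E[e_M(u\cdot S_L(\xi))\mid\mathcal Y_L]=\int e_M\,d\mathcal N\big(u\cdot\Delta_L,\ u^t(J-I)u\big)+o_P(1).$$
Since $(\Delta_L)$ is tight, letting $M\to\infty$ shows that, for each $u$,

$$Z_L(u)-\exp\big(u\cdot\Delta_L-\tfrac12u^tIu\big)\to0\quad\text{in probability}. \tag{10}$$

Fix $q>p$ and set $X_L=Z_L^{1/q}$. Each derivative of $X_L$ of order at most three equals $X_L$ times a polynomial in the quantities
$$\partial_u^jZ_L/Z_L=E_{\theta_u}\big[n^{-j/2}\partial_\theta^jf_L/f_L\mid\mathcal Y_L\big],\qquad j\le3 .$$
A change of measure, Jensen's inequality and **(M2)** give

$$E|\partial_u^jX_L(u)|^q\le C,\qquad 0\le j\le3, \tag{11}$$

as long as $\theta_u$ stays in a compact subset of $\Theta$. On a ball, the Sobolev space $W^{3,q}$ embeds compactly in $C^2$. Hence $(X_L)$ is tight in $C^2$. Together with (10), this proves (i) after taking logarithms.

*The information matrix.* By (i), $n^{-1/2}\partial_\theta l_L(\theta^\star)-\Delta_L\to0$ in probability. The convergence also holds in $L^2$, since all moments are bounded. Lemma 2 then identifies $I$ as the limiting information. For a bounded local function $h$ of $y$, stationarity gives

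$$\partial_\theta E_\theta h\big|_{\theta^\star}=\lim_LE\big[S_L^\circ(h)\,n^{-1/2}\partial_\theta l_L(\theta^\star)\big]=\langle h,\Pi\xi\rangle .$$

Thus **(M4)** implies that $I$ is positive definite.

*Localization.* We follow the method of Ibragimov and Has'minskii [13]. There is a bounded vector-valued local function $h$ of $y$ such that

$$|E_\theta h-Eh|\ge c|\theta-\theta^\star|\qquad(\theta\in K)$$

for some $c>0$. Indeed, the second part of **(M4)** provides finitely many components for which this holds near $\theta^\star$. The first part and compactness provide finitely many more for the rest of $K$.

Let $\bar h$ be the average of the translates of $h$ supported in $\Lambda$. For $u\ne0$ with $\theta_u\in K$, let $B_u$ be the event $|\bar h-Eh|\le c|u|/(2\sqrt n)$. By Lemma 1(a) and **(M1)**, for every $m$,

$$P(X_L(u)\ge1/2)\le P(B_u^c)+2^qP_{\theta_u}(B_u)\le C_m|u|^{-m}.$$

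For $r\ge1$, cover $D_r=\{u:\ r\le|u|<r+1,\ \theta_u\in K\}$ by $O(r^p\delta^{-p})$ cubes of side $\delta\le1$, each meeting $D_r$. For large $L$, (11) holds on all these cubes. By Morrey's inequality, the oscillation of $X_L$ on one cube has $q$-th moment at most $C\delta^q$. Consequently,

$$P\Big(\sup_{D_r}Z_L\ge1\Big)\le C_m\,r^p\delta^{-p}(r^{-m}+\delta^q).$$

With $\delta=r^{-m/q}$, the bound is $O(r^{p-m(1-p/q)})$, and $m$ is arbitrary. The vector $\widehat u=\sqrt n(\widehat\theta_L-\theta^\star)$ satisfies $Z_L(\widehat u)\ge1$, so all its moments are bounded.

In particular, $\widehat\theta_L$ is interior to $K$ with probability tending to one. The likelihood equation and (i) give $\Delta_L-I\widehat u=o_P(1)$, which proves (ii). Evaluating (i) and its second derivative at $\widehat u$ proves (iii). □

## 4. Applications

### 4.1. The deconvolution problem

We consider the model simulated in [14], now on $\mathbb Z^d$:

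$$y_t=x_t+\sigma\varepsilon_t,\qquad x_t=\sum_{s\in D}\varphi_sz_{t-s}.$$

The set $D$ is finite and has at least two points. The $z_t$ are independent $Beta(a,b)$ variables, and $\varepsilon$ is an independent standard Gaussian white noise. The parameter $\theta=(\varphi,\sigma,a,b)$ ranges over the set where $\sigma,a,b>0$ and $\sum_s\varphi_s\ne0$.

Let $s_-$ and $s_+$ be the first and last points of $D$ in lexicographic order. The condition below removes the ambiguity caused by translating the filter.

**Theorem 3.** *For every $d\ge1$, the conclusions of Theorem 2 hold at every $\theta^\star$ with $\varphi^\star_{s_-}\varphi^\star_{s_+}\ne0$.*

There is no restriction on the phase or on the signal to noise ratio, and the transfer function may have zeros. The values $\varphi=(1,-3,2,6,2,-3,1)$ and $a=b=3$ used in [14] are covered.

The input need not be a local function of the signal. The following lemma, proved in the appendix, deals with this difficulty.

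**Lemma 4.** *The functions $\varepsilon_0z_s$, and all functions $T(z_0)\in\mathcal L$, belong to $\mathcal X$.*

*Proof of Theorem 3.* The field has finite range of dependence, which gives **(M1)**. The derivatives of $\log f_L$ are sums of $O(n)$ local terms whose moments are locally bounded in $\theta$. The terms of the first derivative are centered. Lemma 1(a) and dominated convergence give **(M2)**. Taylor's formula and the information identity give **(M3)**, with

$$\xi=\big((\varepsilon_0z_{-s}/\sigma)_{s\in D},\ (\varepsilon_0^2-1)/\sigma,\ \log z_0,\ \log(1-z_0)\big).$$

Since $\varepsilon_0=(y_0-x_0)/\sigma$, Lemma 4 gives **(O)**.

For **(M4)** we use the cumulant formula of Giannakis [12]. Let $\kappa_j$ be the cumulants of $z_0$, and put $w=s_+-s_-$. The only $s$ for which both $s$ and $s+w$ belong to $D$ is $s_-$. Hence $\operatorname{Cov}(y_0,y_w)=\kappa_2\varphi_{s_-}\varphi_{s_+}$ and, for $j\ge3$,

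$$c_j(t):=\operatorname{cum}(y_0,\underbrace{y_w,\dots,y_w}_{j-2},y_t)=\kappa_j\,\varphi_{s_-}\varphi_{s_+}^{j-2}\varphi_{s_-+t}.$$

The input is not Gaussian, so $\kappa_j\ne0$ at $\theta^\star$ for some $j\ge3$. Put $\lambda=\sum_s\varphi_s$. For this $j$,
$$\varphi_{s_-+t}/\lambda=c_j(t)\Big/\sum_sc_j(s).$$

Knowing $\varphi/\lambda$, we recover all cumulants of $\lambda z_0$ from $Ey_0$ and the preceding formulas. We then recover $\sigma^2$ from $\operatorname{Var}y_0$. Each of these quantities is a smooth function of finitely many moments of $y$, near their true values.

Finally, the ratios of consecutive moments of $\lambda z_0$ are $\lambda(a+i)/(a+b+i)$, $i\ge0$. They determine $(\lambda,a,b)$, which proves the first part of **(M4)**.

Suppose that the derivatives of all bounded local expectations vanish in some direction. Then so do those of the densities $g_L$, and of the moments of $y$. It follows that the derivatives of $\varphi/\lambda$ and $\sigma$ vanish, and that
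$$\frac{\dot\lambda}\lambda+\frac{\dot a}{a+i}-\frac{\dot a+\dot b}{a+b+i}=0\qquad(i\ge0).$$
This forces $\dot\lambda=\dot a=\dot b=0$, so the direction is zero. □

### 4.2. The segmentation problem

Here $x_t=z_t\in\{1,\dots,N\}$. Given $z$, the $y_t$ are independent $\mathcal N(m_{z_t},\sigma_{z_t}^2)$ variables, where $m_1<\dots<m_N$ and all $\sigma_i>0$.

Let $T$ be a vector-valued local function of $z$. For a cube $V$, let $\mu_\beta^V$ be the Gibbs distribution with weight $\exp(\beta\cdot\sum_t\tau_tT)$ and a fixed boundary condition. For $\beta$ in an open set, we assume the following.

- **(G)** The measures $\mu_\beta^V$ satisfy **(H1)** uniformly in $V$ and locally uniformly in $\beta$. They converge, as $V\uparrow\mathbb Z^d$, to a stationary measure $\mu_\beta$. For each $v\ne0$, the formal sum $v\cdot\sum_t\tau_tT$ is changed by some modification of $z_0$.

The hidden field has distribution $\mu_\beta$, and $\theta=(\beta,(m_i),(\sigma_i))$.

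The mixing and convergence in **(G)** hold under Dobrushin's condition [11, Chap. 8]. They also hold for the zero-field ferromagnetic Ising model with plus boundary condition, for $0<\beta<\beta_c$ and for all large $\beta$. Indeed, the FKG inequality bounds the covariance of two events by $\sum_{s\in A,t\in B}\operatorname{Cov}(z_s,z_t)$ in absolute value. The GHS inequality bounds each term by its infinite-volume value, which decays exponentially in these two regimes (see [1] and [10, Chap. 5]).

**Theorem 4.** *Under* **(G)**, *the conclusions of Theorem 2 hold at every $\theta^\star$.*

*Proof.* Assumptions **(M1)** and **(O)** are immediate. Assumptions **(M2)** and **(M3)** are checked in the appendix.

Every label has positive probability, and finite Gaussian mixtures are identifiable. The distribution of $y_0$ therefore determines the $m_i$ and $\sigma_i$. By linear independence of the Gaussian densities, the distribution of $y$ then determines that of $z$. This determines the conditional distribution of $z_0$ given its neighbours, and hence $\beta$, by **(G)**.

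The Gaussian densities and their first derivatives in $(m_i,\sigma_i)$ are jointly linearly independent. Thus, in a direction along which all marginals of $y$ have zero derivative, the $m_i$ and $\sigma_i$ have zero derivative. The same is then true of all marginals of $z$, and of its one-site conditional distributions. The last part of **(G)** gives $\dot\beta=0$. This proves **(M4)**. □

### 4.3. The synchronization problem

We now show that the hypotheses $\xi\in\mathcal X^p$ and **(H3)** cannot be dropped.

**Proposition 1.** *Let $d\ge2$.*

*(a) There is a model with independent $z_t$, satisfying* **(M1)**–**(M4)**, **(H2)** *and* **(H3)**, *in which $-n^{-1}\partial_\theta^2l_L(\theta^\star)$ does not converge in probability to a constant.*

*(b) Let the positive densities $k(x,\cdot)$, indexed by a finite alphabet, be linearly dependent but not all equal. There is a finitely dependent signal, with finitely many letters at each site observed independently through $k$, for which the conclusion of Theorem 1 fails for a function of $x_0$.*

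Thus, for a nontrivial noise on a finite alphabet and $d\ge2$, linear independence is necessary and sufficient for Theorem 1 to hold for all such signals.

*Proof.* We start from the model of [18]. Let the $z_t$ be independent uniform signs. At $t$ we observe the products $z_tz_{t'}\varepsilon_{tt'}$ along the $d$ edges $tt'$ pointing in the positive coordinate directions. The signs $\varepsilon_{tt'}$ are independent, and equal $-1$ with a small probability $\eta>0$. Put $W=S_L(z_0)$. By symmetry, $E[W\mid\mathcal Y_L]=0$. We show that

$$\liminf_L\operatorname{Var}E[W^2\mid\mathcal Y_L]>0. \tag{12}$$

It suffices to condition on the smaller $\sigma$-field $\mathcal E$ generated by the observed edges inside $\Lambda$. Let $z'$ be a conditionally independent copy of $z_\Lambda$ given $\mathcal E$, and put $w_t=z_tz_t'$. The joint distribution is unchanged when $z_t$, $z_t'$ and the observations on all edges incident to $t$ change sign. This is the gauge symmetry of [17], and it shows that $w$ is independent of $z_\Lambda$. Computing fourth moments of independent signs gives

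$$\operatorname{Var}E[W^2\mid\mathcal E]=\frac2{n^2}\sum_{s,t\in\Lambda}E[w_sw_t]-\frac2n,\qquad E[w_sw_t]=E\big(E[z_sz_t\mid\mathcal E]^2\big)\ge0. \tag{13}$$

We apply the Peierls argument, first for $d=2$. Given $(z,\varepsilon)$, the distribution of $w$ has weight $\exp(\beta\sum\varepsilon_{tt'}w_tw_{t'})$, where $e^{2\beta}=(1-\eta)/\eta$. Let $\mathcal C$ be a cut with $\ell$ edges. Flipping one side of it shows that $w$ disagrees across all these edges with probability at most

$$E\min\big(1,e^{-2\beta\sum_{\mathcal C}\varepsilon}\big)\le Ee^{-\beta\sum_{\mathcal C}\varepsilon}=\big(2\sqrt{\eta(1-\eta)}\big)^\ell .$$

Let $s,t\in[L/4,3L/4]^2$. If $w_s\ne w_t$, the disagreeing edges contain a minimal cut separating $s$ and $t$. Such a cut is a simple circuit of the planar dual graph. It either surrounds $s$ or $t$, or reaches the boundary and has length at least $L/5$ for large $L$. There are thus at most $C4^\ell$ such cuts of length $\ell$. It follows that $z'_sz'_t$ recovers $z_sz_t$ with error probability at most $\delta(\eta)$, where $\delta(\eta)\to0$ as $\eta\to0$.

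For general $d$, join two points of the central cube by at most $d$ steps lying in coordinate planes, and multiply the planar estimates. The error probability is at most $d\delta(\eta)$. For small $\eta$, this gives $E[w_sw_t]\ge(1-2d\delta(\eta))^2>0$ on the central cube. Now (13) gives (12).

For (a), let $P_\theta(z_t=\pm1)=e^{\pm\theta}/(2\cosh\theta)$, and append to $y_t$ an independent $\mathcal N(\theta,1)$ coordinate. Take the edge products as the signal, and $\theta^\star=0$. The Gaussian coordinate ensures **(M4)**, and the other listed assumptions are immediate. Louis' formula gives
$$-n^{-1}\partial_\theta^2l_L(0)=2-E[W^2\mid\mathcal Y_L]+o_P(1).$$
All moments of $W$ are bounded, so (12) excludes a constant limit.

For (b), linear dependence provides two distributions $\pi_+,\pi_-$ on the alphabet, with disjoint supports and the same image under $k$. Draw the first letter of $x_t$ from $\pi_{z_t}$. Then $z_t$ is a function of $x_t$. Encode each edge product by $R$ repetitions of one of two letters having different densities.

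The distribution of $y$ given $z$ is invariant under $z\mapsto-z$, so $\Delta_L(z_0)=0$. For large $R$, a randomized test recovers each edge product with both error probabilities equal to $\eta$. Hence (12) still holds. The conclusion of Theorem 1, together with the moment bounds, would instead give $E[W^2\mid\mathcal Y_L]\to1$ in $L^2$. □

**Remark.** In this model, Theorem 1 does apply to local functions of the edge products and the observations, for every $\eta\in(0,1/2)$. It therefore gives a quenched central limit theorem for the energy of the $\pm J$ spin glass with free boundary conditions along the whole Nishimori line, including its transition point. See [3] for a related mean-field result on overlaps, at points where the free energy is twice differentiable.

## A. Appendix

*Proof of Lemma 1.* Davydov's inequality [9] states that $|\operatorname{Cov}(X,Y)|\le C\alpha^{1/2}\|X\|_4\|Y\|_4$, where $\alpha$ is the strong mixing coefficient between $X$ and $Y$. With **(H1)**, this proves (b).

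If $t_1,\dots,t_j$ have diameter $r$, they split into two groups at distance at least $r/j$. Every mixed moment of the $\tau_{t_i}F$ factorizes over these groups up to $O(r^{-m})$, for every $m$. The joint cumulant is a polynomial in these moments, and vanishes under exact factorization. It is therefore $O(r^{-m})$.

Hence every cumulant of order $j\ge2$ of $\sum_{t\in B}\tau_tF$ is $O(|B|)$. Expressing centered moments in terms of cumulants proves (a). The cumulants of $S_L(F)$ of order at least three tend to zero, which proves (c). □

*Proof of Lemma 2.* Write $\Delta=\Delta_L(F)$ and $v_L=E\Delta^2$. All moments of $\Delta$ are bounded in $L$. Since $S_L^\circ(h)$ is $\mathcal Y_L$-measurable,

$$\|\Delta-S_L(h)\|_2^2=v_L-2\langle F,h\rangle+\|h\|^2+o(1).$$

It suffices to prove that $v_L\to\|\Pi F\|^2$. We use

$$\|\Pi F\|^2=\sup_h\big(2\langle F,h\rangle-\|h\|^2\big), \tag{14}$$

where $h\in\mathcal L$ ranges over functions of $y$. These two displays already give $\liminf v_L\ge\|\Pi F\|^2$.

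For the converse, regard $h_L=n^{-1/2}\Delta$ as a local function of $y$, and put $w=\lceil\sqrt L\rceil$. We have
$$\langle F,h_L\rangle=v_L+n^{-1/2}\sum_{t\notin\Lambda}\operatorname{Cov}(\tau_tF,\Delta)=v_L+o(1).$$
Indeed, the sites within distance $w$ of $\Lambda$ contribute $O(\sqrt{w/L})$ by Lemma 1(a). The others contribute $o(1)$ by Davydov's inequality.

The sequence $c(t)=\operatorname{Cov}(\Delta,\tau_t\Delta)$ is summable, with Fourier transform $\widehat c\ge0$. For $R=L+w$, Poisson summation gives
$$\sum_{j\in\mathbb Z^d}c(Rj)=R^{-d}\sum_{j\in\{0,\dots,R-1\}^d}\widehat c(2\pi j/R)\ge R^{-d}\,\widehat c(0).$$
For $j\ne0$, the cubes $\Lambda$ and $\Lambda+Rj$ are at distance at least $w|j|$. By **(H1)** and Davydov's inequality, the left side is $v_L+o(1)$. Therefore
$$\|h_L\|^2=\widehat c(0)/n\le(R/L)^d(v_L+o(1))=v_L+o(1).$$
Taking $h=h_L$ in (14) yields $\|\Pi F\|^2\ge v_L-o(1)$. The last assertion follows from Lemma 1(c) by letting $h$ approach $\Pi F$. □

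*Proof of Lemma 4.* The transfer function $\widehat\varphi$ is nonzero at the origin. Being a trigonometric polynomial, it is then nonzero almost everywhere. Its product with $\overline{\widehat\varphi}/(|\widehat\varphi|^2+\epsilon)$ lies in $[0,1]$, and tends to one at all these points as $\epsilon\to0$.

Approximate the latter function uniformly by Fejér sums, and normalize the product at the origin. We obtain finitely supported real filters $\psi$ such that $e=\psi*\varphi$ and $c=e-\mathbf 1_{\{0\}}$ satisfy

$$\sum_tc_t=0,\qquad\|\widehat e\|_\infty\le2,\qquad\|c\|_{\ell^2}\to0 .$$

Put $r=c*z$. Then $z_t+r_t=(\psi*x)_t$ is a local function of $x$, and $Er_0^2=\operatorname{Var}(z_0)\|c\|_{\ell^2}^2$. The translates of $\varepsilon_0r_s$ are uncorrelated, so $\|\varepsilon_0r_s\|^2=Er_0^2\to0$. This proves the first assertion.

Since $\|T(z_0)\|^2=\operatorname{Var}T(z_0)$, we may suppose that $T$ is smooth with compact support in $\mathbb R$. It suffices to show that $H=T(z_0+r_0)-T(z_0)$ tends to zero in $\mathcal H$. Put
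$$V=\sum_tc_tT'(z_t+r_t).$$
Changing $z_0$ by $\delta$, where $|\delta|\le1$, changes the formal sum $\sum_t\tau_tH$ by $\delta V+O(|r_0|+\|c\|_{\ell^2})$. Apply the Efron–Stein inequality to $S_L(H)$ and let $L\to\infty$. This gives
$$\|H\|^2\le C\big(EV^2+\|c\|_{\ell^2}^2\big).$$

Stationarity and $\sum c_t=0$ give $EV=0$. Changing $z_s$ by $\delta$ changes $V$ by
$$\delta\sum_tc_tT''(z_t+r_t)e_{t-s}+O\Big(\sum_t|c_t|e_{t-s}^2\Big).$$
By Parseval's identity and Young's inequality, the sum over $s$ of the squared changes is at most
$$C\big(\|\widehat e\|_\infty^2+\|e\|_{\ell^2}^4\big)\|c\|_{\ell^2}^2.$$
A second application of the Efron–Stein inequality gives $EV^2\le C\|c\|_{\ell^2}^2\to0$. □

*Verification of* **(M2)** *and* **(M3)** *under* **(G)**. Choose the margin so that $\tau_tT$ is supported in $\Lambda^+$ for $t\in\Lambda$. The complete likelihood is the product of $\mu_\beta(z_{\Lambda^+})$ and a Gaussian factor. The latter is treated as in Section 4.1. Its score is centered given $z$, and hence orthogonal to $T$ in $\mathcal H$. It remains to treat the first factor.

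Let $h$ be a function of $z_{\Lambda^+}$. In finite volume,

$$\partial_\beta^j\mu_\beta^V[h]=\sum_{t_1,\dots,t_j}\operatorname{cum}(h,\tau_{t_1}T,\dots,\tau_{t_j}T). \tag{15}$$

Let $r=\max_i\operatorname{dist}(t_i,\Lambda)$. For large $r$, the variables split into two groups at distance at least $r/j-C$. As in Lemma 1, the cumulant is bounded by $C_m\|h\|_\infty n^{a_0}(1+r)^{-m}$. This bound is uniform in $V$ and locally uniform in $\beta$. Thus (15) also holds for $\mu_\beta$, for every $j$.

Each cumulant in (15) can be written $\mu_\beta[h\,W_{t_1\dots t_j}]$, where $W_{t_1\dots t_j}$ is the Wick polynomial of the $\tau_{t_i}T$. These polynomials are uniformly bounded for fixed $j$. Hence

$$\frac{\partial_\beta^j\mu_\beta(z_{\Lambda^+})}{\mu_\beta(z_{\Lambda^+})}=\sum_{t_1,\dots,t_j}\mu_\beta[W_{t_1\dots t_j}\mid z_{\Lambda^+}].$$

Each summand is bounded, and its $L^1$ norm is at most $C_mn^{a_0}(1+r)^{-m}$. The terms with $r>\sqrt L$ therefore contribute $o(1)$ in every $L^q$.

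By multilinearity, the other terms add up to the conditional expectation of the Wick polynomial of degree $j$ of $\sum_{\operatorname{dist}(t,\Lambda)\le\sqrt L}\tau_tT$. By Lemma 1(a), its $L^q$ norm is $O(n^{j/2})$. This proves **(M2)**.

For $j=1$, the same decomposition shows that the score is $\sum_{t\in\Lambda}(\tau_tT-\mu_\beta[T])+o(\sqrt n)$ in $L^2(\mu_\beta)$, locally uniformly in $\beta$. By (15), the derivative of $\mu_\beta[T]$ at $\beta^\star$ is the matrix $J_T=(\langle T_i,T_j\rangle)$.

Fix $v$, and let $Q_u$ be the distribution of $z_{\Lambda^+}$ at $\beta^\star+uv/\sqrt n$. Then (2) holds with $U=v\cdot S_L(T)$, $\gamma=v^tJ_Tv$ and $\delta=o(1)$. Lemma 3 and the tightness of $U$ give $dQ_1/dQ_0=e^{U-\gamma/2}+o_P(1)$. This proves **(M3)**. □
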